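# Sharp Volume Doubling and Local Poincaré Constants on Unweighted Random Geometric Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the order of the best constants in the volume doubling condition (VD) and in the local Poincaré inequality (LPI), taken over all balls of a random geometric graph. The graph is the $\varepsilon$-neighborhood graph of $n$ independent points from an Ahlfors regular distribution on a compact submanifold of dimension $k\ge2$. Göbel and Blanchard showed that both constants are bounded when the expected degree is a large multiple of $\ln n$. Our two-sided estimates hold as soon as the expected degree exceeds a constant. They show that the two properties have different thresholds. In particular, (LPI) holds with a bounded constant from the moment the graph becomes connected, whereas (VD) fails at the connectivity threshold.

## 1 Introduction

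This paper asks how many edges a random geometric graph needs in order to inherit the measure-metric regularity of the space it is sampled from. In data analysis, an unknown $k$-dimensional submanifold of $\mathbb R^K$ is commonly replaced by the graph that joins sample points at distance at most $\varepsilon$. Volume doubling (VD) and the local Poincaré inequality (LPI) control the heat kernel of such a graph [Del99, BC16]. One wants both to hold on all balls, with constants independent of the sample size $n$, for $\varepsilon$ as small as possible.

Göbel and Blanchard [GB19] proved (VD) and (LPI) for Ahlfors regular sampling when $n\varepsilon^k/\ln n\to\infty$. Their non-asymptotic bounds also apply when this ratio is a large constant. Later work in this regime includes the multiscale Poincaré inequality of [GLV25], the Sobolev inequalities of [MG26], and the volume and heat kernel estimates of [GTG26]. In this regime all degrees are of the same order.

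For sparser graphs, the results we know concern large scales. Poincaré inequalities hold above a random minimal radius on percolation clusters [Bar04] and on Poisson point clouds [AV23]. Isoperimetric inequalities hold for subsets of the giant component of at least polylogarithmic size [KMM25, HS25]. The graph metric of the giant component on a manifold is studied in [DGM26]. These results leave out the small irregular pieces of the graph, and those pieces decide whether (VD) and (LPI) hold on all balls.

Our contribution is to find the order of both optimal constants, under the geometric assumptions used for (LPI) in [GB19], for every expected degree above a constant. This gives necessary and sufficient conditions for each property. We treat every exponent $p\ge1$ and every radius. We also prove that, with high probability, a single constant serves in (LPI) for all $\varepsilon$ at which the graph is connected.

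Several of our tools are borrowed. As in [GB19], we use the path method of [DS91] with random paths [LRH14]. Our paths follow random geodesics, as in the segment inequality of [CC96], and bypass sparse regions as in [AP96]. Lemma 5.6 adapts two ideas from the study of small components: their compression [Ale93, PY22], and the use of the Brunn–Minkowski inequality [Pen03]. The new work lies in routing the paths through the irregular parts of the graph with a load of the optimal order.

Section 2 contains the setting and the results. Section 3 collects geometric and probabilistic preliminaries. Section 4 treats (VD) and Section 5 treats (LPI).

## 2 Main results

### 2.1 Setting and basic notations

Let $\mathcal M\subset\mathbb R^K$ be a submanifold with geodesic distance $\rho$, volume measure $\sigma$ and open balls $B_{\mathcal M}(z,s)$. Let $\mathcal V$ be an i.i.d. sample of size $n$ from a probability measure $\mu$ on $\mathcal M$.

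**Assumptions.**

- **A1** $\mathcal M$ is smooth, compact, connected, without boundary, and of dimension $k\ge2$.
- **A2** $\mu$ is $k$-Ahlfors regular. Equivalently, it has a bounded measurable density $q$ with respect to $\sigma$, and $q_0:=\operatorname{ess\,inf}q>0$.

The graph $G=G_\varepsilon$ joins distinct $x,y\in\mathcal V$ if $\|x-y\|\le\varepsilon$. It need not be connected. We write $\overline B(x,r)$ for closed balls in the shortest-path distance and $\deg_{\min}$ for the minimal degree. For $S\subset\mathcal V$, $\#S$ is its cardinality and $\operatorname{vol}S=\sum_{x\in S}\deg(x)$.

**Definition 2.1 (doubling constant).** We set
$$C_{VD}:=\sup_{x\in\mathcal V,\ r\ge1}\frac{\#\overline B(x,2r)}{\#\overline B(x,r)}.$$
The constant $C_{VD}^{\deg}$ is defined with $\operatorname{vol}$ in place of $\#$, omitting isolated vertices.

**Definition 2.2 (Poincaré constant).** For $p,\lambda\in[1,\infty)$, let $C_{LPI}=C_{LPI}(G,p,\lambda)$ be the least number such that
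$$\sum_{x\in B}\deg(x)\,|f(x)-\bar f_B|^p\le C_{LPI}\;r^p\sum_{\text{edges }\{x,y\}\subset\overline B(x_0,\lambda r)}|f(x)-f(y)|^p$$
for all balls $B=\overline B(x_0,r)$ with $r\ge1$ and $\operatorname{vol}B>0$, and all $f:\mathcal V\to\mathbb R$. Here $\bar f_B$ is the degree-weighted mean of $f$ on $B$.

The case $p=2$ is the inequality of [GB19].

### 2.2 Asymptotics

Let $\varepsilon=\varepsilon(n)$, and let $\omega_k$ be the volume of the unit ball of $\mathbb R^k$. Put $N(x)=\{y\in\mathcal M:\|x-y\|\le\varepsilon\}$ and $d_x=n\mu(N(x))$. Our parameters are
$$d:=\omega_kq_0\,n\varepsilon^k,\qquad L:=1+\frac{\ln n}{d},\qquad I:=n\int e^{-d_x}\,\mu(\mathrm dx).$$
Thus $d$ is essentially the smallest expected degree, and $I$ is essentially the expected number of isolated vertices. Further, let
$$\ell:=\ln(e+I),\qquad h:=1+|\ln(\ell/d)|,\qquad m:=1+\ell/h.$$
The condition $d/\ln n\to\infty$ of [GB19] is replaced by the following one.

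- **A3** $d\ge d_0$ and $\varepsilon\le\varepsilon_0$, where $d_0$ is a large and $\varepsilon_0$ a small constant, depending only on $(\mathcal M,\mu)$.

Unless stated otherwise, the positive constants $c,C$ and those implicit in $\asymp$ depend only on $\mathcal M$, $\mu$ and $p$. "With high probability" (whp) means with probability tending to one as $n\to\infty$.

### 2.3 Main results

**Theorem 2.3 (volume doubling).** Under A1–A3, whp
$$C_{VD}\asymp\frac{d\,L^{k-1}}{1+\deg_{\min}}.$$
The lower bound also holds for $C_{VD}^{\deg}$.

**Corollary 2.4.** Assume A1–A3. If $\liminf d/\ln n>1$, then $C_{VD}$ and $C_{VD}^{\deg}$ are whp bounded by a constant, which may depend on this limit inferior. If $\limsup d/\ln n\le1$, both tend to infinity in probability.

**Theorem 2.5 (LPI).** Assume A1–A3. There is $\lambda_0=\lambda_0(\mathcal M,\mu)$ such that, for every $p\in[1,\infty)$ and $\lambda\ge\lambda_0$, whp
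$$C_{LPI}\asymp m^2.$$

The lower bound comes from cliques of size comparable to $m$ that are attached to the rest of the graph by one edge.

**Corollary 2.6.** In the setting of Theorem 2.5, $C_{LPI}$ is whp bounded if $I\le(\ln n)^{a}$ for some fixed $a$, with a bound depending on $a$. It tends to infinity in probability if $\ln I/\ln\ln n\to+\infty$. For the uniform distribution, the condition for boundedness reads $d\ge\ln n-O(\ln\ln n)$.

**Theorem 2.7 (connectivity implies LPI).** Assume A1 and A2, and let $p\in[1,\infty)$. Whp, simultaneously for all $\varepsilon>0$,
$$G_\varepsilon\text{ connected}\quad\Longrightarrow\quad C_{LPI}(G_\varepsilon,p,\lambda_0)\le C.$$

For the uniform distribution, the orders are as follows.

| Expected degree $d$ | $C_{VD}$ | $C_{LPI}$ |
|---|---|---|
| large constant | $(\ln n)^{k-1}$ | $(\ln n/\ln\ln n)^2$ |
| $\alpha\ln n$, fixed $\alpha<1$ | $\ln n$ | $(\ln n)^2$ |
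| $\ln n-t$, $\ \ln\ln n\le t\le\frac12\ln n$ | $\ln n$ | $t^2/\ln^2(t^{-1}\ln n)$ |
| $\ln n+O(1)$ (connectivity threshold) | $\ln n$ | $1$ |
| $\alpha\ln n$, fixed $\alpha>1$ | $1$ | $1$ |

**Remark 2.8.** The results of [GB19] cover the last row for large $\alpha$, with $p=2$ and radii up to $c/\varepsilon$ in (LPI). In that range our upper bounds do not use $k\ge2$. Unlike [GB19], we do not give explicit constants, and we do not treat (VD) for measures that are only doubling. We also leave open the degrees between the percolation threshold and $d_0$.

### 2.4 Application: Heat kernel bound

Let $\mathbf L$ be the random walk Laplacian of $G$ and $\mathbf Q_t(x,y)=[e^{-t\mathbf L}]_{xy}/\deg(y)$ the heat kernel. For $d\ge C\ln n$, the following bound is proved in [GTG26], together with off-diagonal decay. It persists down to connectivity, although (VD) does not.

**Corollary 2.9.** Under A1–A3, the following holds whp. If $G$ is connected, then
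$$\mathbf Q_t(x,y)\le\frac{C}{\operatorname{vol}\overline B(x,\sqrt t)}\qquad\text{for all }x,y\in\mathcal V,\ t\ge C\ln d.$$

The proof is in Section 5.1.

## 3 Preliminaries: On distances, counting points and holes

From now on A1–A3 hold and $n$ is large. When we distinguish ranges of $d$, we pass to subsequences.

### 3.1 Distances and volumes

We have $\|x-y\|\le\rho(x,y)\le\|x-y\|(1+C\|x-y\|^2)$. In particular, adjacent vertices satisfy $\rho(x,y)\le1.1\varepsilon$. Normal coordinates on a ball of radius $s\le r_0=r_0(\mathcal M)$ distort distances and volumes by a factor $1+O(s^2)$. Hence, for $\rho(x,y)=s\varepsilon$,
$$(1-C\varepsilon^2)d\le d_x\le Cd,\qquad n\mu(N(y)\setminus N(x))\ge\big(c\min(s,1)-C\varepsilon^2\big)d.\tag{3.1}$$
In particular $d_x\ge d/2$.

Fix $\theta>0$. By Lebesgue's differentiation theorem, there is a set of positive measure on which $d_x\le(1+\theta)d$ for all small $\varepsilon$. So, if $d=O(\ln n)$,
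$$c_\theta\,ne^{-(1+\theta)d}\le I\le ne^{-(1-\theta)d}.\tag{3.2}$$
If $\ell\le a\ln\ln n$ for a fixed $a$, this gives $d\ge\frac12\ln n$ and $h\ge\frac12\ln\ln n$. Therefore
$$\ell\le a\ln\ln n\quad\Longrightarrow\quad L\le3\ \text{ and }\ m\le1+2a.\tag{3.3}$$

We write $[u,v]$ for a minimal geodesic from $u$ to $v$. Distances and diameters of subsets of $\mathcal M$ refer to $\rho$.

**Lemma 3.1 (random geodesics).** Let $U$ be $\sigma$-uniform on a ball $W$ of $\mathcal M$, and let $u\in W$. If $\operatorname{diam}F\le\varepsilon$, then
$$\mathbf P([u,U]\cap F\neq\emptyset)\le C\big(1+\rho(u,F)/\varepsilon\big)^{1-k}.$$

*Proof.* We may assume $s:=\rho(u,F)\ge\varepsilon$. Put $t_1=\operatorname{diam}W$, so that $\sigma(W)\ge ct_1^k$. Let $\Theta(t,\xi)$ be the volume density in polar coordinates at $u$. By Bishop–Gromov comparison, $\Theta(t,\xi)\le C(t/t')^{k-1}\Theta(t',\xi)$ for $t'\le t$ up to the cut time.

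Suppose that the geodesic with direction $\xi$ first meets $\overline F$ at a time $t_0$ before the cut time. Then $t_0\ge s$, and for $t\in[t_0,t_1]$ up to the cut time,
$$\Theta(t,\xi)\le C(t_1/s)^{k-1}\varepsilon^{-1}\int_{t_0-\varepsilon/2}^{t_0}\Theta(t',\xi)\,\mathrm dt'.$$
Integrated over these directions, the last integral is at most the volume of the $\varepsilon$-neighborhood of $F$, hence at most $C\varepsilon^k$. So the relevant endpoints have volume at most $Ct_1^k(\varepsilon/s)^{k-1}$. ∎

### 3.2 On counting points in sets

For a binomial or Poisson variable $X$ with mean $a$, the Chernoff bound $e^{-a}(ea/t)^t$ applies to $\mathbf P(X\ge t)$ for $t\ge a$, and to $\mathbf P(X\le t)$ for $t\le a$. Let $\mathcal P$ be a Poisson process of intensity $n\mu$. Conditioning on $\#\mathcal P=n$ shows that any event is at most $3\sqrt n$ times as likely for $\mathcal V$ as for $\mathcal P$.

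Partition $\mathcal M$ into the Voronoi *cells* of a maximal $\varepsilon/8$-separated set of centers. Each cell has diameter at most $\varepsilon/4$ and contains $\asymp d$ points on average. There are fewer than $n$ cells. Two cells *touch* if their closures meet, and then their vertices together form a clique.

For $F\subset\mathcal M$, let $|F|$ be the number of cells meeting $F$. If $F$ is connected, these cells form a connected family under touching. For any $z$ and any ball $W$ of radius $r\varepsilon$ with $r\ge1$, summing over dyadic shells gives
$$\sum_{\text{cells }Q\text{ meeting }W}\big(1+\rho(Q,z)/\varepsilon\big)^{1-k}\le Cr.\tag{3.4}$$
By Chernoff's bound and a union bound over centers and integer $s$, with probability $1-O(n^{-2})$,
$$\#(\mathcal V\cap B_{\mathcal M}(z,s\varepsilon))\le C(ds^k+\ln n)\qquad\text{for all }z\in\mathcal M,\ s\ge1.\tag{3.5}$$

The next lemma produces the configurations used in the lower bounds.

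**Lemma 3.2.** Let $t\ge1$. For $x\in\mathcal M$, let $\mathcal A_x$ be a property of configurations in $B_{\mathcal M}(x,t\varepsilon)$, jointly measurable in $x$ and the configuration. Call a point $x$ of a configuration *special* if the other points satisfy $\mathcal A_x$. Suppose that special points have degree less than $J$, and let
$$E=n\int\mathbf P(\mathcal P\text{ satisfies }\mathcal A_x)\,\mu(\mathrm dx).$$
Then $\mathcal V$ has no special point with probability at most $3\sqrt n\exp(-cE/(Jt^k))$.

*Proof.* Color the cells with $Ct^k$ colors so that cells of equal color are more than $2t\varepsilon$ apart. By Mecke's formula, $\mathcal P$ has $E$ special points on average. A cell contains at most $J$ of them. So for some color, the probabilities that the cells of this color contain a special point sum to at least $cE/(Jt^k)$. These events are independent. ∎

In particular, $G$ has whp an isolated vertex if $I\ge(\ln n)^3$.

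### 3.3 Holes and detours

Call a cell *full* if it contains at least half its expected number of points, and *deficient* otherwise.

**Lemma 3.3 (holes).** With probability $1-O(n^{-2})$, there is a finite family of disjoint compact connected sets $H\subset\mathcal M$, the *holes*, each with nonempty connected boundary, for which the following holds. We call $\mathcal S=\mathcal M\setminus\bigcup_H\operatorname{int}H$ the *sea*.

1. Every cell with a point within distance $3\varepsilon$ of $\mathcal S$ is full.
2. $\operatorname{diam}H\le C\varepsilon|\partial H|$, and $|H\cap B_{\mathcal M}(z,s\varepsilon)|\le Cs|\partial H|$ for all $z$ and $s\ge1$.
3. For every connected $F\subset\mathcal M$,
$$w(F):=\sum_{H\cap F\ne\emptyset}|\partial H|\le\frac{C(|F|+\ln n)}d.$$
In particular, $|\partial H|\le CL$.
4. Two vertices in the same hole and in the same component of $G$ are at graph distance at most $CL$.
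5. There are no holes if $d>A\ln n$, where $A\ge2$ is a constant.

The constants do not depend on $d_0$.

*Proof.* There are at most $nC^j$ connected families of $j$ cells. For $\mathcal P$, a given family contains $t$ or more deficient cells with probability at most $2^je^{-cdt}$. So with probability $1-O(n^{-2})$, every connected family of $j$ cells contains at most $C(j+\ln n)/d$ cells that are deficient for $\mathcal V$. We work on this event.

Let $Z$ be the union of the closed balls of radius $4\varepsilon$ around the deficient centers, and call its components *clusters*. For connected $F$, let $w_0(F)$ count the deficient centers in the clusters meeting $F$. The union of $F$ and these clusters is connected and meets at most $|F|+Cw_0(F)$ cells. Thus $w_0(F)\le C(|F|+Cw_0(F)+\ln n)/d$. As $d_0$ is large,
$$w_0(F)\le C(|F|+\ln n)/d.\tag{3.6}$$
Taking for $F$ a point shows that $Z=\emptyset$ if $d>A\ln n$. Otherwise every cluster has diameter at most $CL\varepsilon=o(1)$, and so lies in a normal chart.

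We use a classical consequence of the unicoherence of the sphere [Kur68, §57]: *if $F\subset\mathbb R^k$ is compact and connected and $k\ge2$, then every component of its complement has connected boundary.* The same then holds for compact connected subsets of small balls of $\mathcal M$.

Fill each cluster by adding the components of its complement that are bounded in the chart. A filled cluster is connected, and its boundary is a connected subset of the cluster. Two filled clusters are nested or disjoint, because each cluster lies in a single complementary component of the other. Define the holes as the maximal filled clusters. This gives 5.

A point outside $\operatorname{int}Z$ is at distance at least $4\varepsilon$ from all deficient centers. So the cells within $3\varepsilon$ of it are full, which gives 1.

For 2, the connected set $\partial H$ has diameter at most $\varepsilon|\partial H|$, and in the chart $H$ lies in the convex hull of $\partial H$. Moreover, every line parallel to the first axis that meets $H$ also meets $\partial H$. So $H$ is covered by $|\partial H|$ straight tubes of radius $\varepsilon$.

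For 3, if $F$ lies in the interior of a hole, apply (3.6) to a boundary point of that hole. Otherwise $F$ meets the boundary of every hole it meets, and $w(F)\le Cw_0(F)$.

For 4, let $x,y$ be the two vertices, and let $F$ be the union of $[x,y]$ and the clusters meeting it. Then $|F|\le CL$ by 2, 3 and (3.6). Take a path from $x$ to $y$ in $G$, and consider a maximal stretch of vertices at distance more than $2\varepsilon$ from $F$. This stretch and its two neighbors on the path lie in one component $O$ of $\mathcal M\setminus F$, and these neighbors are within $2\varepsilon$ of $\partial O$. The set $\partial O\subset F$ is connected and avoids $\operatorname{int}Z$. We can therefore replace the stretch by a path through the full cells that meet $\partial O$ or the two short geodesics leading to it. Doing this for every stretch yields a path within $3\varepsilon$ of $F$. A shortest such path has at most two vertices in each cell, hence length at most $CL$. ∎

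For all upper bounds we assume (3.5) and the conclusions of Lemma 3.3.

Fix a point $z_H\in\partial H$ for each hole. Put $\pi(u)=z_H$ for $u\in\operatorname{int}H$, and $\pi(u)=u$ for $u\in\mathcal S$. The *detour* of a geodesic $\gamma=[u,v]$ is
$$\gamma^*:=(\gamma\cap\mathcal S)\cup\bigcup_{H\cap\gamma\neq\emptyset}\partial H,\qquad\text{so that}\qquad|\gamma^*|\le|\gamma|+w(\gamma).\tag{3.7}$$
It lies in $\mathcal S$ and contains $\pi(u)$ and $\pi(v)$. It is also connected. Indeed, in a splitting of $\gamma^*$ into two closed sets, each $\partial H$ would lie in one part. Adding $H$ to that part would split the connected set $\gamma\cup\bigcup_{H\cap\gamma\ne\emptyset}H$. Hence the cells meeting $\gamma^*$ form a connected family of full cells.

## 4 Proofs of volume doubling results

*Proof of Theorem 2.3, upper bound.* Let $C_1$ be a large constant. We may assume that $\overline B(x,r)$ is not a whole component of $G$.

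Suppose first that $r\le C_1L$. There is a shortest path $x=v_0,v_1,\dots$ of length $\lfloor r\rfloor$. The closed neighborhoods of the vertices $v_{3i}$ with $3i<\lfloor r\rfloor$ are disjoint subsets of $\overline B(x,r)$. So $\#\overline B(x,r)\ge r(1+\deg_{\min})/6$. By (3.5) and $\ln n\le dL$, the doubling ratio is at most $CdL^{k-1}/(1+\deg_{\min})$.

Now let $r\ge C_1L$. By Lemma 3.3(4), the component of $x$ is not contained in a hole. We claim that for every such $x$,
$$\overline B(x,r)\text{ contains all vertices of at least }c\min(r,1/\varepsilon)^k\text{ full cells.}\tag{4.1}$$

If $x$ lies in a hole, an edge of its component leaves that hole. So in any case, $x$ is within $CL$ steps of a vertex at distance at most $2\varepsilon$ from a point $z\in\mathcal S$. Put $s=\min(c_1r,r_0/\varepsilon)$, and let $v\in\mathcal S\cap B_{\mathcal M}(z,s\varepsilon)$. By (3.7) and Lemma 3.3(3), the vertices in the cell of $v$ are within $C(s+L)$ steps of $x$. This is at most $r$ if $c_1$ is small and $C_1$ is large.

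A geodesic of length $s\varepsilon$ starting at $z$ spends length at most $C\varepsilon(s+\ln n)/d\le s\varepsilon/4$ in holes, by Lemma 3.3(2,3). So at least half of its outer half lies in $\mathcal S$. Polar coordinates give $\sigma(\mathcal S\cap B_{\mathcal M}(z,s\varepsilon))\ge c(s\varepsilon)^k$, and (4.1) follows.

By (3.5), $\#\overline B(x,2r)\le Cd\min(r,1/\varepsilon)^k$. So the doubling ratio is bounded. This suffices, because $1+\deg_{\min}\le CdL$ by (3.5). ∎

For each $x\in\mathcal M$, fix measurably a unit-speed geodesic $g=g_x$ with $g(0)=x$.

*Proof of Theorem 2.3, lower bound.* Let $\kappa$ be a small constant and $L_0$ a large constant depending on $\kappa$.

*Case $L\ge L_0$.* We find a long pendant path. Put $r=\lfloor\kappa L\rfloor$ and $W_i=B_{\mathcal M}(g(2i\varepsilon/3),\varepsilon/10)$ for $1\le i\le3r$. Tile a normal chart at $z=g(2r\varepsilon)$ by cubes of diameter $\varepsilon/10$, one of them centered at $z$. Call a cube open if it contains at least half its expected number of points. Let $\mathcal A_x$ consist of three conditions:

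- Each of $W_1,\dots,W_{2r+3}$ contains exactly one point, and there is no further point within $2\varepsilon$ of $g([0,4r\varepsilon/3])$.
- Each of $W_{2r+4},\dots,W_{3r}$ contains a point.
- At least $cr^k$ cubes are joined to the central cube by a path of at most $r$ open cubes.

For $\mathcal P$, the first condition has probability at least $e^{-Cdr}$, and the second at least $2^{-r}$.

For the third, the bonds between adjacent open cubes dominate a supercritical Bernoulli bond percolation, since $d_0$ is large [LSS97]. In that percolation, $\mathbf P(0\leftrightarrow y)\ge c$ for all $y$. By [AP96, Theorem 1.1], the probability that $0\leftrightarrow y$ with chemical distance above $C\|y\|$ tends to zero as $\|y\|\to\infty$. So the number of cubes in question has mean at least $cr^k$. It never exceeds $(2r)^k$, so the third condition, with a smaller $c$, has probability at least $c$.

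The last two conditions are increasing, and they are independent of the first. By Harris' inequality, $E\ge ne^{-Cdr}\ge\sqrt n$ for small $\kappa$. Lemma 3.2, with $t=3r$ and $J=2$, gives whp a special vertex $x$. Then $\overline B(x,2r)$ consists of $2r+1$ vertices of degree at most two, while $\#\overline B(x,4r)\ge cdr^k$. So both doubling constants are at least $cdL^{k-1}$.

*Case $L<L_0$.* If $d>A\ln n$, then $\deg_{\min}\ge cd$ and there is nothing to prove. So let $d\asymp\ln n$. Put
$$I_j=n\int e^{-d_x}\frac{d_x^{\,j}}{j!}\,\mu(\mathrm dx),\qquad\text{so that}\qquad I_{j+1}\ge\frac{d}{2(j+1)}I_j.$$
Let $j\ge0$ be least such that $I_j\ge(\ln n)^{-2}$ or $j+1>d/50$. For $i<j$, the expected number of vertices of degree $i$ is at most $2I_i$. Hence $\deg_{\min}\ge j$ whp.

If $j+1>d/50$, we are done. Otherwise, with $j'=7j+6$,
$$I_{j'}\ge I_j\Big(\frac d{14(j+1)}\Big)^{6(j+1)}\ge I_j\,(d/14)^6\ge c(\ln n)^4.$$
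Call $x$ special if it has degree $j'$, one of its neighbors lies in $B_{\mathcal M}(g(3\varepsilon/4),\varepsilon/10)$, and $B_{\mathcal M}(g(3\varepsilon/2),\varepsilon/10)$ contains at least $cd$ points. Then $E\ge cI_{j'}$, so whp a special vertex $x$ exists. The ball $\overline B(x,1)$ has $7(j+1)$ vertices and volume at most $Cd(j+1)$. The ball $\overline B(x,2)$ contains a clique of size $cd$. So both doubling constants are at least $cd/(1+j)\ge cd/(1+\deg_{\min})$. ∎

*Proof of Corollary 2.4.* If $\liminf d/\ln n>1$, then whp $\deg_{\min}\ge\theta d$ for some $\theta>0$. This follows from (3.1) and Chernoff's bound when $d\le A\ln n$, and from Lemma 3.3 otherwise. Hence $C_{VD}$ is bounded. All degrees are at most $Cd$, so $C_{VD}^{\deg}$ is bounded too.

Let $\limsup d/\ln n\le1$. If $L\to\infty$, the first case above applies. If $d\asymp\ln n$, then $I\ge n^{-o(1)}$ by (3.2). For fixed $\theta\in(0,1/4)$ and $j=\lfloor\theta d\rfloor$, the quantity $I_j\ge2^jI$ then exceeds a positive power of $n$. By Lemma 3.2, $\deg_{\min}\le\theta d$ whp. Since $\theta$ is arbitrary, Theorem 2.3 gives the claim. ∎

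## 5 Local Poincaré inequality

### 5.1 Three estimates and their consequences

Put $R=\max(4A,\operatorname{diam}(\mathcal M)/\varepsilon_0)$. In the first two propositions, $\lambda\ge\lambda_0$.

**Proposition 5.1.** If $d\le\ln n$, then whp $C_{LPI}\le CD^2$, where $D:=\ln n/\ln L$.

**Proposition 5.2.** There is $\delta\in(0,1/2)$ such that, if $d\ge(1-\delta)\ln n$, then whp
$$C_{LPI}(G_{\varepsilon'},p,\lambda)\le Cm^2\qquad\text{for all }\varepsilon'\in[\varepsilon,R\varepsilon].$$
Here $d$ and $m$ refer to $\varepsilon$. If $d>A\ln n$, the failure probability is $O(n^{-2})$, uniformly in $\varepsilon$.

**Proposition 5.3.** For every $\lambda\ge1$, whp $C_{LPI}\ge cm^2$.

We prove these in Sections 5.3–5.5, and first deduce the main results.

*Proof of Theorem 2.5.* If $d\le(1-\delta)\ln n$, then $\ell\asymp\ln n$ by (3.2). Hence $h\asymp\ln L$ and $m\asymp D$. The three propositions now cover all cases. ∎

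*Proof of Corollary 2.6.* Boundedness follows from (3.3). If $I\ge1$, then $d$ and $\ell$ lie in $[1,2\ln n]$. So $h\le2\ln\ln n$ and $m\ge\ell/(2\ln\ln n)$, which gives divergence. For the uniform distribution, $\ln I=\ln n-d+O(d\varepsilon^2)$. ∎

*Proof of Theorem 2.7.* By continuity, choose $\varepsilon_1$ with $I=(\ln n)^3$. At this radius $d\sim\ln n$ and $m\le C$, by (3.2) and (3.3). Whp $G_{\varepsilon_1}$ has an isolated vertex, so only $\varepsilon>\varepsilon_1$ matters.

Apply Proposition 5.2 at $\varepsilon_1$, and at the $O(\ln n)$ radii $2^{-i}\varepsilon_0$, $i\ge0$, for which $d>A\ln n$. At all these radii $m\le C$. By the choice of $R$, the resulting intervals cover $[\varepsilon_1,\operatorname{diam}\mathcal M]$. For larger $\varepsilon$ the graph no longer changes. ∎

*Proof of Corollary 2.9.* If $I\ge(\ln n)^3$, the graph is whp disconnected. Otherwise $L\le3$ and $m\le C$. Let $G$ be connected. By (3.5), it is not contained in a hole. So (3.5) and (4.1) give
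$$\operatorname{vol}\overline B(x,r)\asymp V(r):=d^2\min(r,1/\varepsilon)^k\qquad\text{for }r\ge r_1:=3C_1.$$

We now use Nash's argument. Cover $G$ by the balls of radius $2r$ around a maximal set of vertices with mutual distances above $2r$. By the volume estimate, their $\lambda_0$-fold dilates have bounded overlap. Summing Theorem 2.5 with $p=2$ over these balls gives
$$\|f\|_2^2\le Cr^2\,\mathcal D(f)+C\|f\|_1^2/V(r).$$
Here the norms are degree-weighted, and $\mathcal D(f)$ is the sum of $(f(x)-f(y))^2$ over all edges.

The function $u(t)=\mathbf Q_{2t}(x,x)=\|\mathbf Q_t(x,\cdot)\|_2^2$ satisfies $u(0)\le1$ and $u'(t)=-2\mathcal D(\mathbf Q_t(x,\cdot))$. Thus $u'\le-u/(Cr^2)$ as long as $u\ge2C/V(r)$. Using $r=r_1,2r_1,4r_1,\dots$ in turn, we get $u\le2C/V(2^ir_1)$ after a time $O(\ln d+4^i)$. Finally, $\mathbf Q_t(x,y)^2\le\mathbf Q_t(x,x)\mathbf Q_t(y,y)$. ∎

### 5.2 General structure

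We use the path method in the following form.

**Lemma 5.4.** Fix the graph and a ball $B=\overline B(x_0,r)$. On an auxiliary probability space, let $Y$ be a random vertex. Suppose that for each $x\in B$ there are an event $\Omega_x$ of probability at least $3/4$ and, on this event, a path $\Gamma_x$ from $x$ to $Y$ with at most $\Lambda$ edges. Suppose also that every edge $e$ has *load*
$$\sum_{x\in B}\deg(x)\,\mathbf P(\Omega_x,\ e\in\Gamma_x)\le b.$$
Then
$$\sum_{x\in B}\deg(x)|f(x)-\bar f_B|^p\le2^{p+1}\Lambda^{p-1}b\sum_{\text{edges }\{x,y\}\subset\overline B(x_0,r+\Lambda)}|f(x)-f(y)|^p.$$

*Proof.* Put $a(x)=\mathbf E[\mathbf 1_{\Omega_x}|f(x)-f(Y)|^p]$. Since $\mathbf P(\Omega_x\cap\Omega_y)\ge1/2$, we have $|f(x)-f(y)|^p\le2^p(a(x)+a(y))$. By Jensen's inequality, the left side is at most $2^{p+1}\sum_{x\in B}\deg(x)a(x)$. Erase the loops of $\Gamma_x$, apply Hölder's inequality along it, and exchange the sums. ∎

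To prove $C_{LPI}\le CM$ for a number $M$, it therefore suffices to achieve $\Lambda\le Cr$ and $b\le CMr$ for every ball. The constant in $\Lambda\le Cr$ determines $\lambda_0$. Steps from a vertex to itself are allowed in our paths and are ignored.

### 5.3 Proof of Proposition 5.1

Here $L\ge2$ and $D\asymp dL/\ln L$. For a ball $B=\overline B(x_0,r)$, let $U$ be uniform on $W=B_{\mathcal M}(x_0,2r\varepsilon)\supset B$, and put $\gamma_x=[x,U]$. The key estimate is the following.

**Lemma 5.5.** Fix $C'$. Whp the following holds for all balls $B$, with $C$ depending on $C'$. If $F$ is a union of at most $C'L$ cells, or a union of holes with $\sum|\partial H|\le C'L$, then
$$\sum_{x\in B}\deg(x)\,\mathbf P(\gamma_x\cap F\ne\emptyset)\le CD^2r.$$

We prove it at the end of this subsection.

*Proof of Proposition 5.1.* Fix $B$. For $r\ll L$, a detour can be much longer than $r$. We first single out the holes responsible for this.

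*Step 1: marking holes.* Initially no hole is marked. As long as some minimal geodesic with endpoints in $W$ meets unmarked holes with $\sum|\partial H|>r$, mark these holes.

Suppose that this stops after $j\ge1$ rounds, and let $\Sigma\ge jr$ be the sum of $|\partial H|$ over the marked holes. The $j$ geodesics, each joined to $x_0$, form a connected set meeting at most $Cjr$ cells. By Lemma 3.3(3), and since $d_0$ is large,
$$\Sigma\le C(jr+\ln n)/d\le\Sigma/2+CL.$$
So $\Sigma\le CL$.

Let $\Omega_x$ be the event that $\gamma_x$ meets no marked hole. On $\Omega_x$ we have $w(\gamma_x)\le r$, and hence $|\gamma_x^*|\le Cr$. Call $x\in B$ *regular* if $\mathbf P(\Omega_x)\ge3/4$. By Lemma 5.5, the irregular vertices have total volume at most $CD^2r$. The same lemma gives $\operatorname{vol}(B\cap H)\le CD^2r$ for every hole $H$.

If $B$ lies in a hole or has no regular vertex, then $\operatorname{vol}B\le CD^2r$. In that case we take $Y=x_0$ and shortest paths. So assume the contrary.

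*Step 2: the paths.* Fix one vertex in each full cell, and let $Y$ be the one in the cell of $\pi(U)$. Let $x$ be regular and assume $\Omega_x$.

If $x$ lies in no hole, put $x'=x$. If $x$ lies in a hole $H$, follow a path in $B$ of length at most $2r$ towards a vertex outside $H$. Stop at the vertex $x'$ just before the path first leaves $H$. In both cases, $x'$ is within $2\varepsilon$ of $\gamma_x^*$. Continue to $Y$ through the fixed vertices of the cells that meet $\gamma_x^*$ or a shortest geodesic from $x'$ to $\gamma_x^*$. These cells are full. This defines $\Gamma_x$, of length at most $Cr$.

For irregular $x$, go inside $B$ to a fixed regular vertex $x_1$, follow $\Gamma_{x_1}$, and replace $\Omega_x$ by $\Omega_{x_1}$.

*Step 3: the load.* The irregular vertices contribute at most their total volume. For regular $x$, every vertex of $\Gamma_x$ is within $3\varepsilon$ of $\gamma_x$ or of a hole met by $\gamma_x$. Let $W_e$ be the ball of radius $4\varepsilon$ around an endpoint of an edge $e$. Then $e\in\Gamma_x$ forces $\gamma_x$ to meet $W_e$ or a hole meeting $W_e$. We have $|W_e|\le C$ and $w(W_e)\le CL$. So Lemma 5.5 gives $b\le CD^2r$. ∎

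*Proof of Lemma 5.5.* Let $T=C_2dL^{1/4}$ with $C_2$ large. Then $LT^2\le CD^2$. Call a cell *crowded* if it contains more than $T$ vertices.

Put $t=C_3D\ge T$ and $j=\lceil t/T\rceil\le2t/T$. Suppose that the crowded cells within $4L\varepsilon$ of a given center contain at least $t$ vertices. Then at most $j$ of these cells already contain $t$ vertices. This has probability at most
$$(CL^k)^j(Cjd/t)^t\le\big((CL^k)^{2/T}\,Cd/T\big)^t\le L^{-t/8}=n^{-C_3/8}.$$
For large $C_3$, whp this happens for no center.

Let $n_Q$ be the number of vertices in a cell $Q$. Then $\operatorname{vol}(\mathcal V\cap Q)\le C\sum_{Q'}n_{Q'}^2$, where $Q'$ runs over the cells within $2\varepsilon$ of $Q$. Separating the crowded cells, we obtain numbers $X_Q\ge0$ such that
$$\operatorname{vol}(\mathcal V\cap Q)\le CT^2+X_Q,\qquad\sum_{Q\text{ meeting }B_{\mathcal M}(z,L\varepsilon)}X_Q\le CD^2\quad\text{for all }z.\tag{5.1}$$

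Let $F$ be a union of at most $C'L$ cells. By Lemma 3.1 and (3.4), the terms $CT^2$ contribute at most $CLT^2r\le CD^2r$. If $r\le L$, the terms $X_Q$ contribute at most $CD^2$, because probabilities are at most one. If $r>L$, use that the $X_Q$ sum to at most $C2^{ik}D^2$ over any ball of radius $2^iL\varepsilon$. Only cells of $F$ within $Cr\varepsilon$ of $x_0$ can be hit. For each of them, Lemma 3.1 bounds the contribution of the $X_Q$ by
$$C\sum_{i\ge0:\ 2^i\le Cr/L}2^{ik}D^2\,2^{i(1-k)}\le CD^2r/L.$$
Summing over the cells of $F$ proves the first case.

Let $F$ be a union of holes. If $\gamma_x$ meets $F$, then $\gamma_x$ meets $\partial F$ or $x\in F$. The first case applies to $\partial F$, so it remains to bound $\operatorname{vol}(B\cap F)$. By Lemma 3.3(2), $|F\cap W|\le CLr$. So the terms $CT^2$ contribute at most $CD^2r$. For $r\le L$, the $X_Q$ again contribute at most $CD^2$. For $r>L$, there are at most $C'r$ holes in $F$. Each has diameter at most $CL\varepsilon$, and so contributes at most $CD^2$. ∎

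### 5.4 Proof of Proposition 5.2

Here $L\le3$. So holes have diameter at most $C\varepsilon$, and cells contain at most $Cd$ vertices.

The cost of nearly isolating a clique of size $j$ is measured by the increasing function $\phi(j)=j(1+|\ln(j/d)|)$. For every $t>0$,
$$\frac{t\ell}{2+2|\ln t|}\le\phi(t\ell/h)\le t(2+|\ln t|)\,\ell.\tag{5.2}$$
Indeed, $0\le\ln h\le h/2$, so $1+|\ln(t\ell/(hd))|$ lies between $\max(1,h/2-|\ln t|)$ and $2h+|\ln t|$.

A *port* of a vertex $x$ is a sequence $S_1,\dots,S_t\subset\mathcal V$, with $t\le C$, such that:

- each $S_i$ has at least $cd$ elements;
- $\{x\}\cup S_1$ and all $S_i\cup S_{i+1}$ are cliques of $G$;
- $S_t$ is the vertex set of the cell of some point $z_x\in\mathcal S$.

**Lemma 5.6.** There are positive constants $\eta,\delta,C_0$ with the following property. Call a vertex *light* if its degree in $G$ is at most $\eta d$, and *heavy* otherwise. If $(1-\delta)\ln n\le d\le A\ln n$, then whp:

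- (a) Any two light vertices with $\|x-y\|\le2R\varepsilon$ are adjacent in $G$.
- (b) $G$ has no clique $S$ of size $j\in[C_0m,2\eta d]$ in which every vertex has at most $j/8$ neighbors outside $S$.
- (c) Every heavy vertex has a port.

Again we postpone the proof.

*Proof of Proposition 5.2.* If $d>A\ln n$, there are no holes. We then call every vertex heavy and use its own cell as its port. Only (3.5) and Lemma 3.3 are needed in this case, which gives the stated probability. Otherwise we assume the conclusions of Lemma 5.6.

The rest of the proof is deterministic. Let $G'=G_{\varepsilon'}\supset G$. Balls, neighbors and loads now refer to $G'$, whose degrees are at most $Cd$. The words light and heavy still refer to $G$. Fix $B=\overline B(x_0,r)$. Every $\Omega_x$ will be the sure event.

By (a), each component $\mathcal K$ of the subgraph of $G'$ induced on the light vertices is a clique of $G$. In particular, $\#\mathcal K\le2\eta d$. If the component of $x_0$ in $G'$ has no heavy vertex, then $B$ is such a clique. A uniform $Y\in B$ and direct edges then give $b\le2$. Otherwise we build $\Gamma_x$ in three stages.

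*Stage 1: reaching a heavy vertex $x'$.* For heavy $x$, put $x'=x$. Now let $x\in\mathcal K$ be light. Put $a=\#\mathcal K$, and let $\mathcal K^+$ be the set of vertices of $\mathcal K$ with at least $a/20$ heavy neighbors. We claim that
$$\#\mathcal K^+\ge a/20\qquad\text{or}\qquad a\le2C_0m.\tag{5.3}$$
If the first alternative fails, then $S=\mathcal K\setminus\mathcal K^+$ has $j>19a/20$ elements. Each of them has fewer than $a/10\le j/8$ neighbors outside $S$ in $G'$, and hence also in $G$. So $j<C_0m$ by (b), which proves (5.3).

Pick a uniform neighbor of $x$. If it is heavy, move there. This puts load at most one on each edge. The remaining weight of $x$, that is, its degree times the remaining probability, is $a-1$. We route it as follows.

- Under the first alternative in (5.3), move to a uniform $y\in\mathcal K^+$, and then to a uniform heavy neighbor of $y$. The load is at most $40$ on edges inside $\mathcal K$ and at most $400$ on edges leaving it.
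- Otherwise, leave $\mathcal K$ through one fixed edge to a heavy vertex. The load is at most $a^2\le Cm^2$.

So Stage 1 has load at most $Cm^2$. Consequently, the total weight arriving at any heavy vertex is at most $Cdm^2$.

*Stage 2: crossing the port.* Choose independently a uniform vertex $Y_Q$ in every full cell $Q$. From $x'$, move through independent uniform vertices of the sets $S_1,\dots,S_t$ of its port. Then move to $Y_Q$, where $Q$ is the cell of $z_{x'}$.

The first step uses a given edge at $x'$ with probability at most $C/d$, so its load is at most $Cm^2$. Each later step uses a given edge with probability at most $C/d^2$. It can do so only if $x$ is within $C\varepsilon$ of that edge, and these $x$ have total volume at most $Cd^2$. So the later steps have bounded load.

*Stage 3: crossing the sea.* Let $U$ be uniform on a ball $B_{\mathcal M}(x_0,Cr\varepsilon)$ that contains $B$ and all possible points $z_{x'}$, independently of the previous choices. Let $Y=Y_Q$ for the cell $Q$ of $\pi(U)$. Choose a chain of distinct, successively touching cells meeting $[z_{x'},U]^*$, from the cell of $z_{x'}$ to the cell of $\pi(U)$. Make this choice without looking at the vertices $Y_Q$, and follow these vertices along the chain. By (3.7) and Lemma 3.3(3), this takes at most $Cr$ steps.

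An edge $e$ is used only if $[z_{x'},U]$ passes within $C\varepsilon$ of an endpoint $v$ of $e$, and both endpoints are the chosen vertices of two distinct full cells. By Lemma 3.1, this has probability at most $Cd^{-2}(1+\rho(x,v)/\varepsilon)^{1-k}$. The vertices of each cell have volume at most $Cd^2$, so (3.4) bounds the load by $Cr$.

Altogether $\Lambda\le Cr$ and $b\le C(m^2+r)\le Cm^2r$. ∎

*Proof of Lemma 5.6.* Note that $d\asymp\ln n$ and $d\varepsilon^2\to0$. We fix $\eta$ in the proofs of (a) and (b), and choose $\delta$ last.

(a) If $x,y$ are not adjacent, then $n\mu(N(x)\cup N(y))\ge(1+2c)d$ by (3.1). For small $\eta$, this set contains at most $2\eta d$ other points with probability at most $e^{-(1+c)d}$. So the expected number of offending pairs is at most $Cnd\,e^{-(1+c)d}$. This tends to zero for small $\delta$.

(b) Let $S$ be such a clique, with $j\ge4$, and let $x,y\in S$ realize its diameter $s\varepsilon$, where $s\le1.1$. The other $j-2$ points of $S$ lie within $s\varepsilon$ of $x$. The set $F=N(x)\cup N(y)$ contains $i\le j/4$ further points. The remaining points avoid $F$, which by (3.1) has probability
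$$(1-\mu(F))^{n-j-i}\le2e^{-d_x-csd}.$$
We integrate over $y$ in polar coordinates. Since $k\ge2$, the expected number of such cliques is at most
$$CI\int_0^\infty sd\;\frac{(Cs^2d)^{j-2}}{(j-2)!}\,e^{-csd}\,\mathrm ds\;\sum_{i\le j/4}\frac{(Cd)^i}{i!}\ \le\ I\Big(\frac{Cj}d\Big)^{j-1}\Big(\frac{Cd}j\Big)^{j/4}\le I\Big(\frac{Cj}{d}\Big)^{j/2}.$$
For small $\eta$ and $j\le2\eta d$, this is at most $Ie^{-\phi(j)/4}$. If $j\ge C_0m$ with $C_0$ large, then (5.2) gives
$$\phi(j)\ge\max\big(\phi(C_0),\phi(C_0\ell/h)\big)\ge8\ln d+8\ell.$$
Since $I\le e^\ell$, the sum over $j$ is at most $1/d\to0$.

(c) Let $\tau<1/4$ and $\eta'$ be small constants. Partition $\mathcal M$ into *tiles*, the Voronoi cells of a maximal $\tau\varepsilon/2$-separated set. Their diameter is at most $\tau\varepsilon$. A tile is *occupied* if it contains at least $\eta'd$ vertices. Two occupied tiles are *linked* if their union has diameter at most $\varepsilon$.

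An *island* is the union of a component of linked tiles, all of which are at distance more than $\varepsilon$ from $\mathcal S$. An island lies in one hole, so its diameter is at most $C\varepsilon$. Different islands are at least $\varepsilon/2$ apart. So at most $C_4$ islands meet any $N(x)$, with $C_4$ independent of $\tau$ and $\eta'$. Put $\eta_1=\eta/(4C_4)$.

We claim that whp every island contains at most $\eta_1d$ vertices. There are at most $C_\tau n$ unions $F$ of tiles with diameter at most $C\varepsilon$. Choose $v>0$ so small that any $F$ with $\sigma(F)\le v\,\omega_k\varepsilon^k$ contains $\eta_1d$ or more vertices with probability at most $(Cv/\eta_1)^{\eta_1d}\le e^{-3d}$.

Now let $\sigma(F)>v\,\omega_k\varepsilon^k$, and put
$$F'=\{u\notin F:\rho(u,F)<(1-2\tau)\varepsilon\}.$$
Apply the Brunn–Minkowski inequality in a normal chart, and use $(a+b)^k-a^k\ge b^k+kab^{k-1}$, which holds for $k\ge2$. This gives
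$$\sigma(F')\ge\big((1-2\tau)^k(1+kv^{1/k})-o(1)\big)\,\omega_k\varepsilon^k.$$
Since $q\ge q_0$, there is $\beta=\beta(v)>0$ with $n\mu(F')\ge(1+2\beta)d$ for small $\tau$. If $F$ is an island, no tile meeting $F'$ is occupied, so $F'$ contains at most $C_\tau\eta'd$ vertices. For small $\eta'$, this has probability at most $e^{-(1+\beta)d}$. A union bound proves the claim once $(1+\beta)(1-\delta)>1$.

Let $x$ be heavy. At most $\eta d/4$ of its neighbors lie in islands. For small $\eta'$, at most $\eta d/4$ lie in unoccupied tiles. So some occupied tile outside the islands contains a set $S_1$ of at least $cd$ neighbors of $x$.

Take a shortest chain of linked tiles from this tile to one within distance $\varepsilon$ of $\mathcal S$. All its tiles except the last lie in one hole, so its length is bounded. Continue with a chain of touching cells along a shortest geodesic from a point of the last tile to $\mathcal S$. These cells are full. The set $S_1$, followed by the vertex sets of these tiles and cells, is a port of $x$. ∎

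### 5.5 Proof of Proposition 5.3

The graph has an edge, because there are fewer than $n$ cells. Let $x$ be an endpoint of this edge with the smaller degree. Testing $f=\mathbf 1_{\{x\}}$ on $\overline B(x,1)$ gives $C_{LPI}\ge2^{-p}$.

We may therefore assume $m>\max(13,1+1/\kappa)$, where $\kappa$ is a small constant chosen below. By (3.3), $\ell>6\ln\ln n$. In particular $I\ge e^\ell/2$ and $d\le2\ln n$. Put
$$j=\lfloor\kappa\ell/h\rfloor\asymp m,\qquad s=\tfrac1{100}\min(j/d,1),$$
and note that $\varepsilon^2=o(s)$. With $g=g_x$ as in Section 4, define
$$W_1=B_{\mathcal M}(g(-4s\varepsilon),s\varepsilon),\quad W_2=B_{\mathcal M}(g((1-s)\varepsilon),s\varepsilon),\quad W_3=B_{\mathcal M}(g(3\varepsilon/2),\varepsilon/10).$$
Let $\mathcal A_x$ require exactly $j$ points in $W_1$, exactly one point $y$ in $W_2$, no further point in $B_{\mathcal M}(x,(1+6s)\varepsilon)$, and at least $j$ points in $W_3$.

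Suppose that $x$ is special. Then $x$ and the points of $W_1$ form a clique $S$, and all their neighbors lie in $B_{\mathcal M}(x,(1+6s)\varepsilon)$. Since $\rho(W_1,W_2)\ge(1+s)\varepsilon$, the only edge leaving $S$ is $\{x,y\}$. The vertex $y$ and the points of $W_3$ form a second clique. Both cliques lie in $\overline B(x,2)$ and have volume at least $j^2$. Testing $f=\mathbf 1_S$ on this ball gives
$$C_{LPI}\ge4^{-p}j^2\ge cm^2.$$

It remains to find a special vertex. We have $n\mu(B_{\mathcal M}(x,(1+6s)\varepsilon))\le d_x+Cj$. The ball $W_3$ is disjoint from this set, and it contains at least $j$ points of $\mathcal P$ with probability at least $(c\min(1,d/j))^j$. Hence
$$\mathbf P(\mathcal P\text{ satisfies }\mathcal A_x)\ge e^{-d_x-Cj}\,\frac{(cs^kd)^{j+1}}{j!}\,\big(c\min(1,d/j)\big)^j\ge e^{-d_x-C\phi(j)}.$$
By (5.2), $C\phi(j)\le\ell/2$ if $\kappa$ is small. So $E\ge Ie^{-\ell/2}\ge e^{\ell/2}/2$. Special points have degree $j+1<\ell+2$, and $e^{\ell/2}/(\ell+2)\ge(\ln n)^2$. By Lemma 3.2 with $t=2$, a special vertex exists whp. ∎

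## References

[Ale93] K. S. Alexander. Finite clusters in high-density continuous percolation: compression and sphericality. *Probab. Theory Related Fields* 97 (1993).

[AP96] P. Antal and A. Pisztora. On the chemical distance for supercritical Bernoulli percolation. *Ann. Probab.* 24 (1996).

[AV23] S. Armstrong and R. Venkatraman. Quantitative homogenization and large-scale regularity of Poisson point clouds. arXiv:2309.12900.

[Bar04] M. T. Barlow. Random walks on supercritical percolation clusters. *Ann. Probab.* 32 (2004).

[BC16] M. T. Barlow and X. Chen. Gaussian bounds and parabolic Harnack inequality on locally irregular graphs. *Math. Ann.* 366 (2016).

[CC96] J. Cheeger and T. H. Colding. Lower bounds on Ricci curvature and the almost rigidity of warped products. *Ann. of Math.* 144 (1996).

[Del99] T. Delmotte. Parabolic Harnack inequality and estimates of Markov chains on graphs. *Rev. Mat. Iberoamericana* 15 (1999).

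[DGM26] K. Dubin, C. Gorski and M. Michelen. The geometry of the giant component of random geometric graphs. arXiv:2606.01627.

[DS91] P. Diaconis and D. Stroock. Geometric bounds for eigenvalues of Markov chains. *Ann. Appl. Probab.* 1 (1991).

[GB19] F. Göbel and G. Blanchard. Volume doubling condition and a local Poincaré inequality on unweighted random geometric graphs. arXiv:1907.03192.

[GLV25] N. García Trillos, C. Li and R. Venkatraman. Minimax rates for the estimation of eigenpairs of weighted Laplace–Beltrami operators on manifolds. arXiv:2506.00171.

[GTG26] P. Gupta, H.-S. Tran and S. Ghosh. Sampling with graph wavelet kernels: optimality and adaptivity to regularity and geometry. arXiv:2611.29992.

[HS25] M. H. Haaland and A. Šarković. Mixing time of the random walk on the giant component of the random geometric graph. arXiv:2512.21322.

[KMM25] M. Kiwi, C. Martinez and D. Mitsche. Mixing time and isoperimetry in random geometric graphs. arXiv:2510.19951.

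[Kur68] K. Kuratowski. *Topology*, Vol. II. Academic Press, 1968.

[LRH14] U. von Luxburg, A. Radl and M. Hein. Hitting and commute times in large random neighborhood graphs. *J. Mach. Learn. Res.* 15 (2014).

[LSS97] T. M. Liggett, R. H. Schonmann and A. M. Stacey. Domination by product measures. *Ann. Probab.* 25 (1997).

[MG26] S. Mercer and Y. van Gennip. Uniform Sobolev inequalities on geometric graphs. arXiv:2607.16948.

[Pen03] M. D. Penrose. *Random Geometric Graphs*. Oxford University Press, 2003.

[PY22] M. D. Penrose and X. Yang. On $k$-clusters of high-intensity random geometric graphs. arXiv:2209.14758.
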